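# Pulling Ahead of Tuned SGD: Parameter-Free Adaptation to Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free optimization aims to match SGD with a tuned learning rate. We show that, for convex problems with Gaussian gradient noise, a tuning-free method can do polynomially better. Tuned SGD uses about $S$ gradient queries, where $S$ is determined by the diameter of the set of near-optimal points. The statistical limit $N$ is determined by the Gaussian width of that set, and can be smaller by a factor of the dimension. We give a method that needs $\widetilde O(N^{1/4}S^{3/4})$ queries on every Lipschitz convex function whose gradients are dominated by noise. It assumes no smoothness and learns no preconditioner. We also prove two worst-case lower bounds: SGD needs $\Omega(S)$ queries under any step size rule, and every algorithm that is not told the geometry needs $\Omega(\sqrt{NS})$. The second bound holds on problems that SGD with a tuned preconditioner solves in $O(N)$ queries.

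## 1 Introduction

Searching for a good learning rate multiplies the cost of training. The DoG step size of Ivgi, Hinder and Carmon [18] avoids this search and matches the guarantee of tuned SGD up to logarithmic factors. Related work reduces these factors, adds acceleration, and shows that a small overhead is unavoidable [2, 5, 6, 21, 23]. Nearly all of it treats tuned SGD as the target.

A learning rate is only one of the things a practitioner tunes. When the set of good solutions is long in a few directions and narrow in the rest, a tuned preconditioner can need far fewer samples than any learning rate. The experiments in [18] show a gap of this kind between scalar and per-parameter step sizes. We therefore ask how much of the benefit of *perfect* tuning is available with *no* tuning.

Suppose that each gradient of a convex function $f:\mathbb R^d\to\mathbb R$ is observed with noise $\mathcal N(0,\sigma^2I)$. Let $K_\epsilon$ be the set of $\epsilon$-optimal points. Write $D_\epsilon$ for its diameter and $w_\epsilon=\mathbb E\max_{x\in K_\epsilon}\langle Z,x\rangle$ for its Gaussian width, where $Z\sim\mathcal N(0,I)$. Define

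$$
S_\epsilon=\frac{\sigma^2d\,D_\epsilon^2}{\epsilon^2}
\qquad\text{and}\qquad
N_\epsilon=\frac{\sigma^2w_\epsilon^2}{\epsilon^2}.
$$

The first quantity is the noise term in the complexity of tuned and restarted SGD. The second is the number of samples that the problem needs statistically (Proposition 1). Their ratio lies between $1$ and $2\pi d$. To our knowledge, no earlier guarantee for general convex functions improves on $S_\epsilon$ without information about the orientation of $K_\epsilon$.

**Proposed algorithm.** Our method, Stochastic Langevin with Extrapolated Displacements (SLED), has two loops. The inner loop runs constant step size SGD, tethered to an anchor $y$. The outer loop treats the displacement from $y$ as a gradient and applies Nesterov momentum to it. This architecture is not new [7, 10]. Our contribution is to show that it reduces the *noise* term of the complexity, which momentum on raw gradients leaves unchanged in standard bounds [24].

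### 1.1 Summary of results

**Upper bound.** For every $L$-Lipschitz convex $f$, SLED finds an $\epsilon$-optimal point with high probability in $\widetilde O(Q_\epsilon)$ queries (Theorem 1), where

$$
Q_\epsilon=N_\epsilon^{1/4}S_\epsilon^{3/4}+\frac{D_\epsilon^2\,L\,(L+\sigma\sqrt d)}{\epsilon^2}.
\tag{1}
$$

It does not know $\epsilon$, $D_\epsilon$ or $w_\epsilon$. Up to a constant, $Q_\epsilon$ never exceeds the tuned SGD bound $D_\epsilon^2(L^2+\sigma^2d)/\epsilon^2$. When noise dominates, it is smaller by the factor $(S_\epsilon/N_\epsilon)^{1/4}$, which can be of order $d^{1/4}$.

**Lower bounds.** The improvement is over SGD itself, and not only over its analysis. For arbitrarily large values of $S_\epsilon/N_\epsilon$, we exhibit a function on which SGD needs $\Omega(S_\epsilon)$ queries, however its step sizes are chosen (Proposition 3).

The statistical limit is nevertheless out of reach. Every algorithm needs $\Omega(\sqrt{N_\epsilon S_\epsilon})$ queries on a family of functions for which a tuned preconditioner needs only $O(N_\epsilon)$ (Theorem 2). So not knowing the preconditioner costs a polynomial factor, whereas not knowing the learning rate costs only logarithms.

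Our exponents $3/4$ and $1/2$ do not match. The results show that the optimal exponent lies strictly between that of tuned SGD and that of perfect tuning, but they do not identify it.

## 2 Algorithm Derivation

This section is informal. We drop constants, logarithms and the subscript $\epsilon$.

Run SGD with step size $\eta$ on $f(z)+\|z-y\|^2/(2h)$. Because the noise is Gaussian, this is a Langevin algorithm at temperature $\theta\approx\eta\sigma^2$. After $h/\eta$ steps it produces a sample $X$ from a Gibbs distribution. The mean of $(y-X)/h$ is exactly the gradient at $y$ of a convex, $1/h$-smooth function $F$. If $\theta d\approx\epsilon$, minimizing $F$ is as good as minimizing $f$.

Momentum minimizes $F$ in $n$ steps when $h=D^2/(n^2\epsilon)$. Each step costs $h/\eta=S/n^2$ queries, for a total of $S/n$. However, momentum accumulates noise, and it requires $\operatorname{Var}X\le h\epsilon/n$. A freely diffusing iterate has variance $\theta hd=h\epsilon$, which allows only $n=1$.

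The iterate does not diffuse freely, because $f$ pushes it back in every direction in which $K$ is narrow. We prove that $\operatorname{Var}X\lesssim w\sqrt{\theta h}$ for every convex $f$. This meets the requirement for all $n\le(S/N)^{1/4}$, and gives the first term of (1).

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Problem setting.** We make two assumptions.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and its set of minimizers is nonempty and bounded.

**Assumption 2 (Gaussian noise).** A query at $x$ returns $\mathcal G(x)=\nabla f(x)+\xi$. Here $\nabla f$ is a measurable choice of subgradient, and $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of the past.

A linear change of variables reduces any known nonsingular noise covariance to this case. Fix a minimizer $x_\star$ and let $f_\star=f(x_\star)$. Convexity gives

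$$
K_{c\epsilon}-x_\star\subseteq c\,(K_\epsilon-x_\star)\qquad\text{for }c\ge1.
\tag{2}
$$

Hence $N_\epsilon$, $S_\epsilon$ and $Q_\epsilon$ are nonincreasing in $\epsilon$. Comparing $K_\epsilon$ with a segment and a ball gives $D_\epsilon/\sqrt{2\pi}\le w_\epsilon\le\sqrt d\,D_\epsilon$.

The following proposition identifies $N_\epsilon$ as the statistical limit for each individual $f$. We prove it in Appendix A.1.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *Let $\bar\xi$ be the mean of $T$ noise vectors. With probability at least $1-\sqrt{N_\epsilon/T}$, the empirical objective $f+\langle\bar\xi,\cdot\rangle$ has a minimizer and all its minimizers lie in $K_\epsilon$.*
2. *Let $T<N_\epsilon/900$ and $z\sim\mathcal N(0,\sigma^2I/T)$. Any algorithm that makes $T$ queries to $f-\langle z,\cdot\rangle$ fails to return an $\epsilon$-optimal point of it with probability at least $1/128$, even if it knows $f$.*

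**Conventions.** We write $\log_+(\cdot)=1+\log(\cdot)$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The quadratic Wasserstein distance is $W_2$. The letter $C$ denotes absolute constants that may change between occurrences, and $c_0\le1/32$ is an absolute constant chosen in the proof of Proposition 2. In the proofs for this section we take $f_\star=0$.

**Algorithm statement.** SLED receives $L$, $\sigma$, a point $x_{\rm init}$, a crude bound $\Delta\ge f(x_{\rm init})-f_\star$, a failure probability $\delta$, and integers $M\ge1$ and $J\ge0$ that set its budget.

A *run* has a center $x_0$, a level $\epsilon$ and an integer length $n$ with $n^3\le M$. It sets

$$
\tau=\frac{c_0\epsilon}{\log_+M},\quad
\theta=\frac\tau d,\quad
\eta=\frac{\tau}{\sigma^2d+n^2L^2},\quad
h=\frac{M\eta}{n},\quad
R=n\sqrt{h\tau},\quad
m=\Big\lceil\frac{6M}{n}\log_+M\Big\rceil .
$$

These choices satisfy

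$$
\eta L^2\le\frac{\tau}{n^2},\qquad
\frac\eta h\le\frac1{n^2},\qquad
hL^2\le M\tau,\qquad
R^2\Big(\frac{\sigma^2d}{n}+nL^2\Big)=M\tau^2 .
\tag{3}
$$

The *inner loop* with anchor $y$ starts at $z_0=y$ and performs $m$ steps of

$$
z_{i+1}=z_i-\eta\Big(\mathcal G(z_i)+\frac{z_i-y}{h}\Big)+\zeta_i,
\qquad
\zeta_i\sim\mathcal N\big(0,(2\eta\theta-\eta^2\sigma^2)I\big).
$$

Since $\eta\sigma^2\le\theta$, this is well defined. The total noise in each step is $\mathcal N(0,2\eta\theta I)$.

The *outer loop* sets $v_0=x_0$, $a_t=th/4$ and $A_t=t(t+1)h/8$. Let $\mathcal B$ be the ball of radius $R$ around $x_0$. For $t=1,\dots,n$ it computes

$$
y_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},\qquad
v_t=\mathrm{Proj}_{\mathcal B}\Big(v_{t-1}-a_t\frac{y_t-X_t}{h}\Big),\qquad
x_t=\frac{A_{t-1}x_{t-1}+a_tv_t}{A_t},
$$

where $X_t$ is the last iterate of an inner loop with anchor $y_t$. The run then performs one more inner loop, with anchor $x_n$, and outputs its average $\bar z=\frac1m\sum_{i<m}z_i$.

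SLED consists of phases $j=0,\dots,J$ with levels $\epsilon_j=2^{-j}\Delta$. The first center is $x_{\rm init}$, and the output is the last center. Let $\lambda=\lceil\log_2(3(J+1)M/\delta)\rceil$. A phase with center $x$ has three steps.

1. For every power of two $n\le\min\{d,M^{1/3}\}$, perform $\lambda$ independent runs. Discard each output that is farther from $x$ than its run's radius $R$.
2. For every remaining output $x'$, estimate $f(x')-f(x)$ by averaging $M\lambda$ independent copies of $\langle\mathcal G(x+\upsilon(x'-x)),\,x'-x\rangle$, with $\upsilon$ uniform on $[0,1]$.
3. Move the center to the point with the lowest estimate, counting $x$ itself with estimate $0$.

The total number of queries is $O((J+1)M\lambda^3)$, and each is accompanied by $O(d)$ arithmetic operations.

### 3.2 The inner loop as a low-variance gradient oracle

Fix a run. Let $\gamma_y=\mathcal N(y,\theta hI)$ and define

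$$
F(y)=-\theta\log\int e^{-f/\theta}\,d\gamma_y,\qquad
d\pi_y=e^{(F(y)-f)/\theta}\,d\gamma_y,\qquad
U_y(z)=f(z)+\frac{\|z-y\|^2}{2h}.
$$

Thus $\pi_y$ has density proportional to $e^{-U_y/\theta}$. Let $\mu_y$ be its mean.

**Lemma 1 (Surrogate objective).** *The function $F$ is nonnegative, convex, $L$-Lipschitz and $1/h$-smooth, with $\nabla F(y)=(y-\mu_y)/h$. Moreover, $U_y(\mu_y)\le F(y)$ and $F(x_\star)\le\tau\log_+M$.*

*Proof.* Nonnegativity and Lipschitz continuity are inherited from $f$. Convexity holds because a convolution of log-concave functions is log-concave. Differentiating under the integral gives the gradient formula and $\nabla^2F=I/h-\operatorname{Cov}(\pi_y)/(\theta h^2)\preceq I/h$.

The Gibbs variational principle states that

$$
F(y)=\min_\nu\big\{\mathbb E_\nu f+\theta\,\mathrm{KL}(\nu\|\gamma_y)\big\},
$$

with the minimum attained at $\pi_y$. We have $\mathbb E_{\pi_y}f\ge f(\mu_y)$ and $\mathrm{KL}(\pi_y\|\gamma_y)\ge\|\mu_y-y\|^2/(2\theta h)$. Therefore $F(y)\ge U_y(\mu_y)$.

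Finally, take $y=x_\star$ and $\nu=\mathcal N(x_\star,\theta hI/M)$. By (3),

$$
F(x_\star)\le L\sqrt{\tau h/M}+\frac\tau2\log M\le\tau\log_+M. \qquad\square
$$

The next lemma is where the shape of $K_\epsilon$ enters. We use Caffarelli's contraction theorem [4]: if a probability measure has a log-concave density with respect to $\mathcal N(y,s^2I)$, then it is the law of $\nabla\varphi(Z)$ for some convex $\varphi$ with $s$-Lipschitz gradient.

**Lemma 2 (Variance bound).** *For every $y$, a sample $X\sim\pi_y$ satisfies*

$$
\operatorname{Var}X\le\min\Big\{h\tau,\ \ 9w_\epsilon\sqrt{\theta h}\,\Big(1+\frac{F(y)}\epsilon\Big)\Big\}.
$$

*Proof.* Let $s=\sqrt{\theta h}$, write $X=\nabla\varphi(Z)$, and let $(X',Z')$ be an independent copy. The Lipschitz property gives $\operatorname{Var}X\le s^2d=h\tau$.

The gradient of a smooth convex function is cocoercive, so $\|X-X'\|^2\le s\langle X-X',Z-Z'\rangle$. Taking expectations,

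$$
\operatorname{Var}X\le s\,\mathbb E\langle X-x_\star,Z\rangle .
$$

Let $\psi(z)=\max_{x\in K_\epsilon}\langle z,x-x_\star\rangle\ge0$. By (2),

$$
\langle X-x_\star,Z\rangle\le\big(1+f(X)/\epsilon\big)\,\psi(Z).
$$

We bound both factors in $L^2$. The function $\psi$ is $D_\epsilon$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\psi(Z)^2\le w_\epsilon^2+D_\epsilon^2\le9w_\epsilon^2$.

For the other factor, the definition of $\pi_y$ gives $\mathbb Ee^{f(X)/\theta}=e^{F(y)/\theta}$. Hence $\mathbb P(f(X)>F(y)+r\theta)\le e^{-r}$, and $(\mathbb Ef(X)^2)^{1/2}\le F(y)+2\theta$. Since $\theta\le\epsilon$, the Cauchy–Schwarz inequality completes the proof. $\square$

We also need the inner loop to approximate $\pi_y$. The proof follows Durmus, Majewski and Miasojedow [13] and appears in Appendix A.2.

**Lemma 3 (Inner loop accuracy).** *For every anchor $y$,*

$$
W_2^2\big(\operatorname{Law}(z_m),\pi_y\big)\le\frac{Ch\tau}{n^2}
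\qquad\text{and}\qquad
\mathbb Ef(\bar z)\le2F(y)+7\tau .
$$

### 3.3 Optimality gap bounds

We first analyze a single run with suitable parameters.

**Proposition 2.** *Suppose that $f(x_0)-f_\star\le\epsilon$, $R\ge D_\epsilon$ and $n^4\le S_\epsilon/N_\epsilon$. Then the output of the run satisfies $\mathbb Ef(\bar z)-f_\star\le\epsilon/16$.*

*Proof.* The assumptions give $x_\star\in\mathcal B$ and $w_\epsilon\le\sqrt d\,R/n^2$. Since $\sqrt{\theta h}=R/(n\sqrt d)$, we get $w_\epsilon\sqrt{\theta h}\le R^2/n^3=h\tau/n$.

The error in the gradient estimate is

$$
e_t=\frac{y_t-X_t}{h}-\nabla F(y_t)=\frac{\mu_{y_t}-X_t}{h}.
$$

Let $\mathbb E_t$ condition on everything before the $t$-th inner loop. Lemmas 2 and 3 give

$$
\|\mathbb E_te_t\|\le\frac{C\tau}R,
\qquad
\mathbb E_t\|e_t\|^2\le\frac{C\tau}{hn}\Big(1+\frac{F(y_t)}\epsilon\Big).
\tag{4}
$$

Next comes the usual accelerated step [24]. We have $x_t-y_t=(a_t/A_t)(v_t-v_{t-1})$ and $a_t^2\le hA_t/2$. Smoothness and convexity therefore give

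$$
A_tF(x_t)\le A_{t-1}F(x_{t-1})+a_tF(x_\star)+a_t\langle\nabla F(y_t),v_t-x_\star\rangle+\tfrac14\|v_t-v_{t-1}\|^2 .
$$

The projection step gives

$$
a_t\langle\nabla F(y_t)+e_t,v_t-x_\star\rangle\le\tfrac12\|v_{t-1}-x_\star\|^2-\tfrac12\|v_t-x_\star\|^2-\tfrac12\|v_t-v_{t-1}\|^2 .
$$

Let $\Phi_t=A_t(F(x_t)-F(x_\star))+\frac12\|v_t-x_\star\|^2$. Combining the two displays with Young's inequality,

$$
\Phi_t\le\Phi_{t-1}+a_t\langle e_t,x_\star-v_{t-1}\rangle+a_t^2\|e_t\|^2 .
\tag{5}
$$

It remains to control $F(y_t)$ in (4). A nonnegative $1/h$-smooth function satisfies $F(y)\le2F(x)+\|y-x\|^2/h$. Since $\|y_t-x_t\|\le2Ra_t/A_t$, it follows that

$$
A_tF(y_t)\le2A_tF(x_t)+2R^2 .
$$

Let $P=\max_{t\le n}A_t\,\mathbb EF(x_t)$, which is finite because $x_t\in\mathcal B$. Summing (5) and applying (4),

$$
P\le A_nF(x_\star)+\frac{R^2}2+CA_n\tau+\frac{C\tau}n\sum_{t=1}^n\Big(A_t+\frac{2P+2R^2}\epsilon\Big).
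$$

Now $R^2\le8A_n\tau$ and $\tau\le c_0\epsilon$, so $P\le A_nF(x_\star)+CA_n\tau+Cc_0P$. None of the constants $C$ depends on $c_0$. For small $c_0$ we obtain $\mathbb EF(x_n)\le2F(x_\star)+C\tau$.

Lemmas 1 and 3 then give $\mathbb Ef(\bar z)\le C\tau\log_+M=Cc_0\epsilon$. We fix $c_0$ so that this is at most $\epsilon/16$. $\square$

We can now state the main guarantee.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in[2^{-J}\Delta,\Delta]$ satisfy $M\ge C\,Q_\epsilon\log_+^2M$ for a sufficiently large absolute constant $C$. Then, with probability at least $1-\delta$, SLED returns an $\epsilon$-optimal point.*

*Proof.* We first check the estimates in step 2. Each sample has mean $f(x')-f(x)$. It is the sum of a variable bounded by $LR$ and an independent Gaussian with variance at most $\sigma^2R^2$. By (3) and $n\le d$, we have $R^2(L^2+\sigma^2)\le M\tau^2\le M(\epsilon_j/32)^2$. So an estimate in phase $j$ errs by more than $\epsilon_j/16$ with probability at most $2e^{-2\lambda}$.

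Consider a phase with $\epsilon_j\ge\epsilon$ whose center is $\epsilon_j$-optimal. Below, $D,w,N,S,Q$ refer to level $\epsilon_j$, and so $Q\le Q_\epsilon$. Let $n$ be the largest power of two not exceeding

$$
\min\big\{(S/N)^{1/4},\ \max\{1,\sigma\sqrt d/L\}\big\}.
$$

This $n$ is among those tried in step 1. Indeed, $n^4\le2\pi d$ implies $n\le d$. Also, $K_{\epsilon_j}$ contains a ball of radius $\epsilon_j/L$, so $w\ge\epsilon_j\sqrt d/(2L)$ and $n^4\le4L^2D^2/\epsilon_j^2\le M$.

The choice of $n$ gives $D^2(\sigma^2d/n+nL^2)\le3Q\epsilon_j^2$. By (3) and the assumption on $M$, we have $R\ge D$. Proposition 2 and Markov's inequality show that each of the $\lambda$ runs is $\epsilon_j/8$-optimal with probability at least $1/2$. Such an output is within distance $D\le R$ of the center, so it is not discarded.

The probability that some estimate is inaccurate, or that some phase of this kind has no such output, is at most

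$$
(J+1)\big(2^{-\lambda}+2M\lambda e^{-2\lambda}\big)\le\delta .
$$

Outside this event, induction shows that every phase with $\epsilon_j\ge\epsilon$ ends at an $\epsilon_j/4$-optimal center. Let $j$ be the last such phase, so that $\epsilon_j<2\epsilon$. Each later phase $i$ increases $f$ by at most $\epsilon_i/16$. The final gap is at most $\epsilon_j/4+\epsilon_j/16<\epsilon$. $\square$

Taking $J=\lceil\log_2(\Delta/\epsilon)\rceil$ and the smallest admissible $M$ gives $\widetilde O(Q_\epsilon)$ queries. The hidden logarithms involve only $Q_\epsilon$, $\Delta/\epsilon$ and $1/\delta$.

## 4 Lower Bounds

Throughout this section $\epsilon=1/4$ and the initial point is $0$. We fix an integer $k\ge8$ and a total noise variance $B=\sigma^2d$, and take $d$ sufficiently large in terms of $k$ and $B$. Every function we construct is $3$-Lipschitz and satisfies

$$
f(0)-f_\star\le1,\qquad N_\epsilon=\Theta(B),\qquad S_\epsilon=\Theta(Bk^2).
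\tag{6}
$$

For $B\ge k$, Theorem 1 solves such problems in $\widetilde O(Bk^{3/2})$ queries.

### 4.1 SGD with arbitrary step sizes

Consider $x_{t+1}=x_t-\eta_t\mathcal G(x_t)$. We allow $\eta_t\ge0$ to depend on $f$ and on all gradients so far, including the current one. This covers every tuned schedule, as well as DoG.

**Proposition 3.** *Let $B\ge72$. There is a function satisfying (6) for which the following holds for every such step size rule, with probability at least $0.9$. No iterate $x_t$ with $t\le Bk^2/300$ is $\epsilon$-optimal, and neither is any convex combination of those among them with $\|x_t\|\le k^2/4$.*

The minimizer has norm $k/2$, so the last restriction excludes only iterates that overshoot it by a factor of $k/2$.

*Proof.* Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$ and let

$$
f(s,z)=\max\{1-s/k,\ \|z\|+s/k\}.
$$

Then $f_\star=1/2$, and $K_\epsilon$ is the cone $\{s\ge k/4,\ \|z\|\le3/4-s/k\}$. This gives (6) for $d\ge k^2$. Let $\hat z=z/\|z\|$, with $\hat z=0$ at $z=0$. We use the subgradient $(-1/k,0)$ when the first term attains the maximum, and $(1/k,\hat z)$ otherwise.

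For large $d$, with probability at least $0.9$, the noise in every step has the following properties:

- its first coordinate is at most $1/(2k)$ in absolute value;
- its component along $\hat z$ is at most $1/2$ in absolute value;
- its remaining part has squared norm at least $B/2$.

Let $\rho=\sqrt{1+\|z\|^2}$ and $\Psi=ks-\rho/3$. Consider a step of size $\eta$, and use primes for the new values. There are three cases.

*The second term is strictly larger.* Then $ks'\le ks-\eta/2$ and $\rho'\ge\rho-3\eta/2$, so $\Psi'\le\Psi$.

*The first term is active and $s<0$.* Then $ks'\le3\eta/2$ and $\rho'\ge\eta\sqrt{B/2}\ge6\eta$, so $\Psi'\le0$.

*The first term is active and $s\ge0$.* Then $\rho\le\sqrt2$ and $ks'\le ks+3\eta/2$. Apply $\sqrt{\rho^2+b^2}\ge(1-q^2)\rho+qb$ with $q=\sqrt{72/B}$ to get

$$
\rho'\ge\sqrt{\rho^2+\eta^2B/2}-\frac\eta2\ge\rho+\frac{11}2\eta-\frac{72\sqrt2}B .
$$

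Hence $\Psi'\le\Psi+34/B$.

By induction, $ks_t\le\rho_t/3+34t/B$. For $t\le Bk^2/300$ and $\|x_t\|\le k^2/4$, this gives $s_t<k/4$. That inequality is preserved by convex combinations and rules out membership in $K_\epsilon$. Points of larger norm also lie outside $K_\epsilon$. $\square$

### 4.2 Arbitrary algorithms

Let $W$ be a symmetric $d\times d$ matrix with independent entries on and above the diagonal, distributed as $\mathcal N(0,2/d)$ on it and $\mathcal N(0,1/d)$ above it. Fix a unit vector $u$, known to the algorithm, and define

$$
\gamma=\frac1{k(k+1)},\qquad
H=(2+\gamma)I-W-uu^\top,\qquad
f(x)=\sqrt{1+x^\top Hx}-\sqrt{\frac3{4k}}\,\langle u,x\rangle .
$$

Here "with high probability" means with probability tending to $1$ as $d\to\infty$, uniformly over algorithms.

**Lemma 4 (Geometry of the instance).** *With high probability,*

$$
\tfrac\gamma2\le\lambda_{\min}(H)\le2\gamma,\qquad
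H\preceq5I,\qquad
\operatorname{tr}H^{-1}\le2d,\qquad
\tfrac3{4k}\,u^\top H^{-1}u\in[0.74,0.76].
\tag{7}
$$

*On this event $f$ is convex and $3$-Lipschitz, $f_\star\le0.51$, and (6) holds.*

*Proof.* We use two classical facts [1]. The extreme eigenvalues of $W$ converge in probability to $\pm2$. For fixed $r>2$, the quantity $\frac1d\operatorname{tr}(rI-W)^{-1}$ converges in probability to the root $s\in(0,1)$ of $s+1/s=r$. By rotation invariance, $u^\top(rI-W)^{-1}u$ has the same limit.

At $r=2+\gamma/2$ this limit is below $1$, which implies $H\succeq\frac\gamma2I$. The upper bounds on $\lambda_{\min}(H)$ and $H$ follow from the first fact. At $r=2+\gamma$ we have $s=k/(k+1)$, and the Sherman–Morrison formula gives $u^\top H^{-1}u\to s/(1-s)=k$. Eigenvalue interlacing gives $\operatorname{tr}H^{-1}\le\operatorname{tr}(rI-W)^{-1}+2/\gamma$. This proves (7).

Convexity follows from $H\succ0$, and $\|\nabla f\|\le\sqrt5+\sqrt{3/(4k)}\le3$. For $q\in[0,1)$ we have

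$$
\min_{b\ge0}\big\{\sqrt{1+b^2}-qb\big\}=\sqrt{1-q^2}.
\tag{8}
$$

So $f_\star\in[0.48,0.51]$. In the norm $\|x\|_H=\sqrt{x^\top Hx}$, the function $f$ is $2$-Lipschitz and satisfies $f(x)\ge0.128\|x\|_H$. Therefore $K_\epsilon$ contains an $H$-ball of radius $1/8$ and lies in the $H$-ball of radius $6$ around $0$. It follows that $w_\epsilon=\Theta(\sqrt d)$ and $D_\epsilon=\Theta(k)$. $\square$

A good solution must have $\langle u,x\rangle^2$ of order $k\,x^\top Hx$. The next lemma shows that each query raises the attainable ratio by only $O(1/B)$.

**Lemma 5 (Progress per query).** *Fix $T$. With high probability, the output $\hat x$ of any randomized algorithm making $T$ queries satisfies*

$$
\langle u,\hat x\rangle^2\le\Big(1+\frac{10T}B\Big)\,\hat x^\top H\hat x .
$$

*Proof.* Condition on the algorithm's internal randomness. We reveal more information than the oracle does, and track the conditional law of $W$.

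*Step 1: the invariant.* We maintain a matrix $V$ with orthonormal columns, for which $V^\top WV$ has been revealed, and a matrix $0\preceq\Gamma\preceq I$. Let $V_\perp$ complete $V$ to an orthonormal basis. Given everything revealed, the following will hold:

- the rows of $V_\perp^\top WV$ are independent $\mathcal N(0,\Gamma/d)$ vectors;
- the block $V_\perp^\top WV_\perp$ is independent of them and has its prior law.

Initially $V=u$ and $\Gamma=1$. There are two kinds of update.

*Step 2: a new query direction.* If a query $x$, or the final output, is not in the span of $V$, append the unit vector $q\perp V$ needed to span it. Reveal $q^\top WV$ and $q^\top Wq$. Both are $o(1)$ in probability. By rotation invariance, the invariant holds with $\Gamma$ replaced by $\Gamma\oplus1$. Record $b=0$ and $\alpha=0$ for this column.

*Step 3: the noisy answer.* The value $x^\top Hx$ is now known, and so is the vector $v$ defined by

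$$
Vv=\frac{x}{\sqrt{B(1+x^\top Hx)}}.
$$

(Set $v=0$ if $x^\top Hx<0$, which does not happen under (7).) We reveal $Y=WVv+\zeta$ with $\zeta\sim\mathcal N(0,I/d)$. The oracle's answer is

$$
\sqrt B\,\big[\big((2+\gamma)I-uu^\top\big)Vv-Y\big]-\sqrt{3/(4k)}\,u,
$$

which is a function of revealed quantities.

Only $Y_\perp=V_\perp^\top Y$ carries new information about $W$. Let

$$
a=v^\top\Gamma v,\qquad b=\frac{\Gamma v}{\sqrt{1+a}},\qquad \alpha=\frac a{1+a}.
$$

Then $Y_\perp\sim\mathcal N(0,(1+a)I/d)$, and Gaussian conditioning gives

$$
V_\perp^\top WV=\frac{Y_\perp b^\top}{\sqrt{1+a}}+E .
$$

Here $E$ is independent of $Y$ and has independent $\mathcal N(0,(\Gamma-bb^\top)/d)$ rows.

Append $q=V_\perp Y_\perp/\|Y_\perp\|$, and reveal $q^\top WV=b^\top+o(1)$ and $q^\top Wq=o(1)$. The conditional mean above lies entirely along $q$. So the invariant holds with $\Gamma$ replaced by $(\Gamma-bb^\top)\oplus1$. Record $b$ and $\alpha$ for this column.

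*Step 4: each answer is weak.* Before $Y$ is revealed, $V_\perp^\top WVv\sim\mathcal N(0,aI/d)$, so its squared norm is at least $a/2$ with high probability. This vector equals $-V_\perp^\top HVv$. Under (7) its squared norm is therefore at most $5\|Vv\|_H^2\le5/B$. Hence $a\le10/B$, and the recorded values satisfy $\sum_i\alpha_i\le10T/B$.

*Step 5: the final bound.* Index the columns of the final $V$ by $0,\dots,p$, where $p\le2T+1$. Let $\beta=V^\top\hat x$, so that $\beta_0=\langle u,\hat x\rangle$. Let $\Gamma_i$ be the value of $\Gamma$ just after column $i$ is appended. Define

$$
c_i=\langle b_i,\beta_{<i}\rangle,\qquad
e_i=\beta_i-c_i,\qquad
r_i=\big(\beta_{\le i}^\top\Gamma_i\,\beta_{\le i}\big)^{1/2}.
$$

Then $r_0=|\beta_0|$ and $r_i^2=r_{i-1}^2-c_i^2+\beta_i^2$. The Cauchy–Schwarz inequality for $\Gamma_{i-1}$ gives $c_i^2\le\alpha_ir_{i-1}^2$. Since $\alpha_i\le1$,

$$
r_i^2=r_{i-1}^2+2e_ic_i+e_i^2\ge\big(r_{i-1}-\sqrt{\alpha_i}\,|e_i|\big)^2 .
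$$

Thus $|\beta_0|\le r_p+\sum_{i\ge1}\sqrt{\alpha_i}\,|e_i|$, and

$$
\beta_0^2\le\Big(1+\sum_i\alpha_i\Big)\Big(r_p^2+\sum_{i\ge1}e_i^2\Big).
\tag{9}
$$

With high probability, the $o(1)$ terms in $V^\top WV$ have total operator norm at most $\gamma$. In that case $\hat x^\top W\hat x\le2\sum_{i\ge1}\beta_ic_i+\gamma\|\beta\|^2$, and so

$$
\hat x^\top H\hat x\ge\beta_0^2+\sum_{i\ge1}\big(2\beta_i^2-2\beta_ic_i\big)=r_p^2+\sum_{i\ge1}e_i^2 .
$$

Substituting into (9) proves the lemma. $\square$

**Theorem 2.** *Let $k\ge8$ and $B\ge1$, and let $d$ be sufficiently large. There is a distribution over $3$-Lipschitz convex functions satisfying (6) on which every randomized algorithm making at most*

$$
Bk/100=\Theta\big(\sqrt{N_\epsilon S_\epsilon}\big)
$$

*queries fails to return an $\epsilon$-optimal point with probability at least $0.9$. On each of these functions, SGD with a suitable fixed preconditioner succeeds with probability at least $0.9$ in $O(N_\epsilon)$ queries.*

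*Proof.* Take the distribution of $f$ conditioned on (7). By Lemma 5, with high probability,

$$
\tfrac3{4k}\langle u,\hat x\rangle^2\le\tfrac34\big(\tfrac18+\tfrac1{10}\big)\,\hat x^\top H\hat x\le0.17\,\hat x^\top H\hat x .
$$

Equation (8) then gives $f(\hat x)\ge\sqrt{0.83}>f_\star+\epsilon$.

For the second claim, run averaged SGD in the variable $H^{1/2}x$. The minimizer is within distance $6$ of the start, gradients have norm at most $2$, and the noise has second moment $\sigma^2\operatorname{tr}H^{-1}\le2B$. The standard SGD bound gives expected error $O(\sqrt{B/T})$, and Markov's inequality finishes the proof. $\square$

These functions are $5$-smooth, so without noise Nesterov's method solves them in $O(k)$ queries. The statistical cost is $\Theta(B)$. Theorem 2 shows that the two costs multiply. The proof reveals $x^\top Hx$ at every query, so exact function values do not help.

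## 5 Related Work

Carmon and Hinder [5] and DoG [18] match tuned SGD with high probability without knowing the distance to the optimum. Later papers treat acceleration, unknown noise levels and the limits of such adaptivity [2, 6, 19, 21, 22, 23, 29]. Restart schemes replace the initial distance by local growth [20]. In our setting, the noise terms in these guarantees are of order $S_\epsilon$ or larger. AdaGrad and Shampoo [11, 16] adapt to the second moments of the observed gradients, which are nearly isotropic when the noise in Assumption 2 dominates. Lawrence et al. [25] separate the sample complexity and the gradient complexity of parameter-free optimization by a doubly logarithmic factor. Proposition 1 and Theorem 2 give a polynomial separation when the geometry is unknown.

Zhu et al. [30] introduce local minimax complexity for stochastic convex optimization and attain it up to logarithms in one dimension. Averaging and its extensions reach the statistical limit as $\epsilon\to0$, given suitable regularity at the minimizer [9, 12, 27]. Gaussian width is a standard measure of the error of empirical minimization [8]. Our bounds hold at a fixed accuracy, and Theorem 1 needs no regularity beyond Assumption 1.

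The surrogate $F$ is the local entropy of Chaudhari et al. [7], who also estimate its gradient by Langevin steps. Sampling from $\pi_y$ is the restricted Gaussian oracle of [26]. The outer loop follows accelerated proximal and stochastic methods [15, 24], and outer Nesterov momentum is used in practice by DiLoCo [10]. What we add is Lemma 2 and its consequence for query complexity.

Spiked Gaussian matrices and sequential conditioning underlie known lower bounds for exact matrix–vector queries [3, 28]. For exact Krylov queries, the calculation in Lemma 5 reduces to the classical tridiagonal form of a Gaussian matrix [14] and a discrete Hardy-type inequality [17]. The new point is that a noisy query counts as only an $O(1/B)$ fraction of an exact one.

## 6 Limitations and Outlook

The main question we leave open is the exact exponent, which lies between $1/2$ and $3/4$. Our analysis uses the narrowness of $K_\epsilon$ only in the inner loop. Using it in the outer loop as well might close the gap.

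Theorem 1 relies on Gaussian noise with known covariance, because this makes the mean displacement the gradient of a convex function. We do not know whether a similar speedup is possible under arbitrary bounded noise. We also assume a global Lipschitz bound, whereas [18] needs only a local one.

Finally, our lower bounds take the dimension large compared with the number of queries, and we have not tested SLED empirically.

## References

[1] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.

[2] A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.

[3] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 2000.

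[5] Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.

[6] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[7] P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. ICLR, 2017.

[8] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

[9] D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 2024.

[10] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

[11] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[12] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

[13] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

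[14] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 2002.

[15] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

[16] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[17] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities.* Cambridge University Press, 1934.

[18] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. ICML, 2023.

[19] Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[20] A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[21] A. Khaled, C. Jin. Tuning-free stochastic optimization. ICML, 2024.

[22] I. Kreisler, Y. Carmon, O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.

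[23] I. Kreisler, M. Ivgi, O. Hinder, Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024.

[24] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[25] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

[26] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[27] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

[28] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[29] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

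[30] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Translate so that $x_\star=0$, and let $\psi$ be the support function of $K_\epsilon$.

For the first part, $\mathbb E\psi(-\bar\xi)=\sigma w_\epsilon/\sqrt T$. By Markov's inequality, $\psi(-\bar\xi)<\epsilon$ with the stated probability. On this event the empirical objective is positive on the boundary of $K_\epsilon$ and zero at the origin. Convexity gives the claim.

For the second part, let $p$ be the failure probability. Let $f^*$ be the convex conjugate of $f$. It satisfies $f^*\ge0$, $f^*(0)=0$ and $f^*\ge\psi-\epsilon$.

An algorithm that knows $f$ effectively observes $T$ independent $\mathcal N(z,\sigma^2I)$ vectors. Their mean is $z+z'$, where $z'$ is an independent copy of $z$, and their deviations from the mean are independent of $(z,z')$. So the output $\hat x$ is a function of $z+z'$ and independent randomness.

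By symmetry, with probability at least $1-2p$ the point $\hat x$ is $\epsilon$-optimal for both $f-\langle z,\cdot\rangle$ and $f-\langle z',\cdot\rangle$. In that case $f^*(z)$ and $f^*(z')$ are finite, and

$$
f^*(z)+f^*(z')\le2f^*\Big(\frac{z+z'}2\Big)+2\epsilon\le\sqrt2\,f^*\Big(\frac{z+z'}{\sqrt2}\Big)+2\epsilon .
$$

Let $z_j=z\cos(j\pi/4)+z'\sin(j\pi/4)$. Each pair $(z_{j-1},z_{j+1})$ has the law of $(z,z')$, and $z_{j-1}+z_{j+1}=\sqrt2\,z_j$. With probability at least $1-16p$, the display therefore holds for all eight pairs. Summing gives

$$
(2-\sqrt2)\sum_{j=0}^7f^*(z_j)\le16\epsilon,
$$

and hence $\psi(z)+\psi(-z)\le30\epsilon$.

On the other hand, $\psi(Z)+\psi(-Z)$ has mean $2w_\epsilon$ and variance at most $D_\epsilon^2\le2\pi w_\epsilon^2$. By Cantelli's inequality it exceeds $w_\epsilon$ with probability at least $1/8$. Since $\sigma w_\epsilon/\sqrt T>30\epsilon$, we conclude that $16p\ge1/8$. $\square$

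### A.2 Proof of Lemma 3

Write $U=U_y$, $\pi=\pi_y$ and $\mu=\mu_y$. The inner loop is $z_{i+1}=z_i-\eta\nabla U(z_i)+\sqrt{2\eta\theta}\,Z_i$, with independent standard Gaussian vectors $Z_i$.

Unrolling the recursion shows that $z_i-y$ is the sum of a vector of norm at most $hL$ and a Gaussian vector with second moment at most $2h\tau$. Together with (3), this gives

$$
\mathbb E\|\nabla U(z_i)\|^2\le\Lambda^2:=8L^2+\frac{4\tau}h,
\qquad
\eta\Lambda^2\le\frac{12\tau}{n^2}.
\tag{10}
$$

**Last iterate.** Let $\nu_i$ be the law of $z_i$, and let $\nu_i'$ be the law of $z_i-\eta\nabla U(z_i)$. Write $\omega_i=W_2(\nu_i,\pi)$ and $\omega_i'=W_2(\nu_i',\pi)$. Then $|\omega_i-\omega_i'|\le\eta\Lambda$.

Couple $\nu_i$ and $\pi$ optimally. Since $U$ is $1/h$-strongly convex,

$$
\omega_i'^2\le\Big(1-\frac\eta h\Big)\omega_i^2-2\eta\big(\mathbb E_{\nu_i}U-\mathbb E_\pi U\big)+\eta^2\Lambda^2 .
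$$

Let $\operatorname{Ent}(\nu)=\int\nu\log\nu$. We use the following property of the heat flow [13]: if $\nu$ and $\pi$ have finite second moments and $\nu^s=\nu*\mathcal N(0,2sI)$, then

$$
W_2^2(\nu^s,\pi)\le W_2^2(\nu,\pi)-2s\big(\operatorname{Ent}(\nu^s)-\operatorname{Ent}(\pi)\big).
$$

Apply it with $\nu=\nu_{i-1}'$ and $s=\eta\theta$, so that $\nu^s=\nu_i$, and add the two inequalities. The energy and entropy terms combine to $-2\eta\theta\,\mathrm{KL}(\nu_i\|\pi)\le0$. Hence

$$
\omega_i'^2\le\omega_{i-1}'^2-\frac\eta h\,\omega_i^2+\eta^2\Lambda^2 .
$$

Using $\omega_i^2\ge\frac12\omega_i'^2-\eta^2\Lambda^2$ and $\eta\le h$, we get

$$
\Big(1+\frac\eta{2h}\Big)\omega_i'^2\le\omega_{i-1}'^2+2\eta^2\Lambda^2 .
$$

The choice of $m$ ensures $(1+\eta/(2h))^{-m}\le e^{-m\eta/(3h)}\le M^{-2}$. Therefore $\omega_m'^2\le M^{-2}\omega_0'^2+4\eta h\Lambda^2$.

Lemmas 1 and 2 give $\omega_0^2=\|y-\mu\|^2+\operatorname{Var}_\pi X\le h^2L^2+h\tau$. By (3) and (10), $\omega_0'^2\le CMh\tau$. Since $M\ge n^2$, we conclude that $\omega_m^2\le Ch\tau/n^2$.

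**Average iterate.** Convexity of $U$ gives

$$
\mathbb E\|z_{i+1}-\mu\|^2\le\mathbb E\|z_i-\mu\|^2-2\eta\big(\mathbb EU(z_i)-U(\mu)\big)+\eta^2\Lambda^2+2\eta\tau .
$$

Sum over $i<m$ and apply Jensen's inequality. Since $f\le U$,

$$
\mathbb Ef(\bar z)\le U(\mu)+\frac{\|y-\mu\|^2}{2\eta m}+\frac{\eta\Lambda^2}2+\tau .
$$

Because $\eta m\ge h$ and $f\ge0$, the second term is at most $U(\mu)$. Lemma 1 and (10) bound the right-hand side by $2F(y)+7\tau$. $\square$
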